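# Data-Driven Error Bounds of Optimal Order for Marchenko–Pastur Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchenko–Pastur inversion estimates the Stieltjes transform of a population spectrum from $n$ observations in dimension $d\asymp n$. Deitmar (2025) proved the rate $\mathcal O(n^{\varepsilon-1})$ for data with moments of all orders, on a domain whose definition involves the unknown spectrum. Here the unobservable condition is removed and the rate is improved to $1/n$, under four moments and without a constant bound on the largest population eigenvalue. With more moments, the required distance from the sample eigenvalues may shrink to $n^{\varepsilon-1/2}$. The rate $1/n$, the number four and the exponent $1/2$ are optimal. The estimator is also extended to the whole domain of the population inversion formula.

## 1 Introduction

Let $Y_1,\dots,Y_n\in\mathbb C^d$ be independent observations whose covariance matrix $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_d$. For holomorphic $g$, the population linear spectral statistic (PLSS) $\frac1d\operatorname{tr}g(\Sigma)$ is a contour integral of
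$$s_H(z)=\frac1d\sum_{j=1}^d\frac1{\lambda_j-z},$$
the Stieltjes transform of $H=\frac1d\sum_j\delta_{\lambda_j}$. Deitmar (2025), cited as [D], estimates $s_H(z)$ by solving an empirical Marchenko–Pastur equation. The main theorem of [D] bounds the error by $n^{\varepsilon-1}$, provided that the solution keeps a fixed distance from two sets. The first is the sample spectrum. The second is the support of its deterministic equivalent, which depends on $\Sigma$ and cannot be observed.

This paper shows that the first condition alone suffices, with no restriction on outliers, edges or gaps of the population spectrum (Theorem 2.4). The result of [D] is strengthened in four further respects.

- The error is of order $1/n$, which no estimator can improve.
- Four moments suffice, and the coordinates need not be independent. With fewer moments, no estimator attains the rate $1/n$.
- The distance to the sample spectrum may tend to zero. Under the moment assumption of [D] it may be $n^{\varepsilon-1/2}$, whereas order $n^{-1/2}$ is impossible.
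- Every solution of the empirical equation in a fixed annulus obeys an error bound in terms of its own imaginary part. This gives consistency on the whole domain $\mathbb D_{H,c}(\infty)$ of [D], in place of the smaller $\mathbb D_{H,c}(1)$.

### 1.1 Model and notation

The observations are $Y_k=Bx_k$, where $B$ is a deterministic $(d\times d)$ matrix with $BB^*=\Sigma$. Put $c_n=d/n$, $\mathbf Y=[Y_1,\dots,Y_n]$ and
$$S=\frac1n\mathbf Y\mathbf Y^*,\qquad \hat m(w)=\frac1n\operatorname{tr}\Big(\frac1n\mathbf Y^*\mathbf Y-w\Big)^{-1},\qquad \hat\varphi(w)=\frac{-1}{\hat m(w)} .$$
The rational function $\hat\varphi$ maps the upper half plane $\mathbb C^+$ into itself. For fixed $0<\tau<1<\kappa$ write
$$\mathbb A=\mathbb A(\tau,\kappa)=\{w\in\mathbb C^+:\tau<|w|<\kappa\},\qquad \ell(\eta)=1+\max\{0,\log(1/\eta)\}.$$

For a matrix $A$, the spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\operatorname{Im}A=(A-A^*)/2i$. The symbol $\preceq$ is the semidefinite order. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $\tau$, $\kappa$ and the constants in those parts of Assumption 2.1 that are in force.

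### 1.2 The Marchenko–Pastur equation and its inversion

Define
$$\Phi(z)=(1-c_nzs_H(z)-c_n)z=z-\frac zn\sum_{j=1}^d\frac{\lambda_j}{\lambda_j-z},\qquad \mathbb D=\{z\in\mathbb C^+:\operatorname{Im}\Phi(z)>0\}.$$
The set $\mathbb D$ is called $\mathbb D_{H,c_n}(\infty)$ in [D]. The following known fact is the only result from random matrix theory used in the proofs.

**1.1 Lemma** (Silverstein, 1995; [D], Lemma 1.3). *The map $\Phi:\mathbb D\to\mathbb C^+$ is bijective. Its inverse is $\varphi=-1/m$, where $m$ is the Stieltjes transform of a probability measure $\underline\nu$ on $[0,\infty)$.*

**1.2 Definition** (Roots and their estimators). A *root* of $z\in\mathbb C^+$ is any $w\in\mathbb C^+$ with $\hat\varphi(w)=z$. The associated estimator of $s_H(z)$ is
$$\hat s(z,w)=\frac{(1-c_n)z-w}{c_nz^2}.$$

By the definition of $\Phi$, the estimation error is
$$\hat s(z,w)-s_H(z)=\frac{\Phi(\hat\varphi(w))-w}{c_nz^2}.\tag{1.1}$$

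The estimator of [D, Definition 1.5] uses the root that satisfies the contraction condition $\frac{|z|}n\sum_j\lambda_j(S)/|\lambda_j(S)-w|^2<1$, if there is one. Theorem 2.5 of [D] assumes independent centered entries with bounded moments of every order, bounded $\|\Sigma\|$, $c_n\to c_\infty>0$, and weak convergence of $H$ to a limit other than $\delta_0$. With probability $1-\mathcal O(n^{-D})$, it bounds the error by $n^{\varepsilon-1}$ at all $z\in\mathbb A$ for which that root lies in $\mathbb A$, has distance greater than $\tau$ from $\operatorname{spec}S$, and satisfies
$$\operatorname{dist}(w,\operatorname{supp}\underline\nu)>\tau.\tag{1.2}$$
Condition (1.2) is the unobservable one. Remark 2.6 of [D] proposes to avoid it either by restricting the population outliers, or by excluding a neighborhood of an interval known to contain the whole support.

### 1.3 Overview of the literature

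#### 1.3.1 Resolvent estimates

The proof in [D] rests on the local laws of Knowles and Yin (2017). Fan, Ma, Paquette and Wang (2026) and Ma and Misiakiewicz (2026) extend these to dependent coordinates. They work on regular spectral domains and require concentration of quadratic forms in all moments.

Under four moments and bounded $\|\Sigma\|$, Stark and Dörnemann (2026) prove $\hat m-m=\mathcal O_{\mathbb P}(1/n)$ on compact subsets of $\mathbb C\setminus[0,\infty)$; see also Louart (2021). This already gives the right order away from the positive axis, but a contour around positive eigenvalues has to cross that axis. Cheng (2026) gives dimension-free estimates at complex arguments. The exact separation theorem of Bai and Silverstein (1999) starts from a gap in the deterministic support, whereas the argument below starts from a gap in the sample.

#### 1.3.2 Eigen-inference

Estimators of $H$ were developed by El Karoui (2008), Ledoit and Wolf (2015) and Kong and Valiant (2017). Inversion of the empirical equation goes back to Girko's G-estimators and to the contour method of Mestre (2008). Tarrago (2020) bounds the mean squared error of a related deconvolution estimator by $\mathcal O(n^{-2})$, for unitarily invariant models and sufficiently far from the real axis. Chhaibi, Gamboa, Kammoun and Velasco (2023) give a Cramér–Rao bound of order $1/n$. The central limit theorem in [D, Corollary 2.13] also has scale $1/n$, for Gaussian data and a deterministic contour around the whole spectrum.

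#### 1.3.3 Methods

The resolvent estimates needed here are proved by exchanging a multiple of $\Sigma$ for one observation at a time. This martingale interpolation is due to Cheng and Montanari (2024), who use it at negative real arguments. It is a discrete relative of the method of characteristics (von Soosten and Warzel, 2019). Lemma A.1 uses the small-ball method of Koltchinskii and Mendelson (2015). The lower bounds adapt a two-point construction familiar from heavy-tailed mean estimation (Devroye, Lerasle, Lugosi and Oliveira, 2016).

### 1.4 Organization of the paper

Section 2 states the results and Section 3 collects three auxiliary lemmas. Sections 4 and 5 prove the two theorems. Appendix A proves the resolvent estimates, and Appendix B proves the corollaries and the lower bounds.

## 2 Main results

**2.1 Assumption** (Main assumptions).

- **(B1)** The vectors $x_k$ are independent with $\mathbb Ex_kx_k^*=I$, and
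$$\mathbb E|x_k^*Ax_k-\operatorname{tr}A|^2\le K\|A\|_F^2\qquad\text{for all }A\in\mathbb C^{d\times d}.$$
- **(B2)** $\operatorname{tr}\Sigma\le\sigma^2n$.
- **(B3)** $d\le\bar c\,n$, and for some $p\ge4$ one has $\mathbb E|u^*x_k|^p\le K_p$ for all $k$ and all unit vectors $u$.

**2.2 Remark** (Discussion of assumptions). For independent centered entries with variance one and fourth moments at most $\mu_4$, expanding the square gives (B1) with $K=\max\{2,\mu_4\}$. Taking $A=uu^*$ shows that (B1) implies the moment bound in (B3) for $p=4$. By Rosenthal's inequality, the assumptions of [D] imply (B1)–(B3) for every $p$. Condition (B2) permits eigenvalues of order $n$, as in factor models. Neither $c_n$ nor $H$ needs to converge.

### 2.1 Existence and accuracy of roots

**2.3 Theorem** (Error bound for all roots). *Suppose (B1) and (B2) hold. There is a constant $C$ such that, for $1\le t\le n/C$, the following statements hold together with probability at least $1-e^{-t}$. Put $r=C\sqrt{(t+\log n)/n}$.*

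*a) For every $z\in\mathbb C^+$ and every root $w\in\mathbb A$ of $z$,*
$$|\hat s(z,w)-s_H(z)|\le C\,\frac{t+\ell(\operatorname{Im}w)}{d\,|z|^2\operatorname{Im}w}.$$

*b) Every $z\in\mathbb D$ with $2\tau<|\Phi(z)|<\kappa/2$ and $\operatorname{Im}\Phi(z)\ge r$ has exactly one root $w\in\mathbb A$ with $\operatorname{Im}w>\frac12\operatorname{Im}\Phi(z)$.*

*c) For every $z\in\mathbb C^+\setminus\mathbb D$, all roots in $\mathbb A$ satisfy $\operatorname{Im}w<r/2$.*

The contraction condition may therefore be replaced by a simpler rule: use the root in $\mathbb A$ with the largest imaginary part. When $d\asymp n$, its error is $\mathcal O_{\mathbb P}(1/n)$ uniformly over the points in (b) at which $|z|$ and $\operatorname{Im}\Phi(z)$ exceed a fixed positive constant. No choice of root works beyond the boundary of $\mathbb D$, since for $z\notin\mathbb D$ the error (1.1) is at least $|\operatorname{Im}\Phi(z)|/(c_n|z|^2)$.

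For example, if $\Sigma=I$, then $\mathbb D$ is given by $|z-1|^2>c_n$. The domain $\mathbb D_{H,c_n}(1)$ of [D] is given by $|z-1|^2>c_n(1+|z|)$.

### 2.2 Inference of population Stieltjes transforms

The bound in Theorem 2.3 degenerates on the real axis. The main theorem replaces $\operatorname{Im}w$ by the distance to the sample eigenvalues. Define the observable domain
$$\hat{\mathbb S}(\delta)=\{w\in\mathbb A:\operatorname{dist}(w,\operatorname{spec}S)>\delta\}.$$

**2.4 Theorem** (Data-driven error bound). *Suppose (B1)–(B3) hold. There is a constant $C$ such that for all $n$, all $t\ge1$ and all $\delta\in(0,\tau]$, with probability at least*
$$1-e^{-t}-C\,\frac n\delta\Big(\frac{t+\ell(\delta)}{n\delta^2}\Big)^{p/2},\tag{2.1}$$
*every $z\in\mathbb C^+$ and every root $w\in\hat{\mathbb S}(\delta)$ of $z$ satisfy*
$$|\hat s(z,w)-s_H(z)|\le C\,\frac{t+\ell(\delta)}{d\,|z|^2\,\delta}.\tag{2.2}$$

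Let $e_n(\delta)$ be the supremum of the error over all $|z|>\tau$ and all roots $w\in\hat{\mathbb S}(\delta)$ of $z$. It is measurable, since it suffices to consider $w$ with rational coordinates.

**2.5 Corollary** (Rates in the proportional regime). *Suppose (B1) and (B2) hold and $1/\bar c\le c_n\le\bar c$.*

*a) For all $t\ge1$,*
$$\mathbb P\big(e_n(\tau)>Ct/n\big)\le e^{-t}+Ct^2/n.$$

*b) Suppose (B3) holds for every $p$, and let $\varepsilon,D>0$. With $C$ depending also on $\varepsilon$ and $D$,*
$$\mathbb P\Big(e_n(\delta)>\frac{C\log n}{n\delta}\Big)\le Cn^{-D}\qquad\text{for all }\delta\in[n^{\varepsilon-1/2},\tau].$$

Part (b) with $\delta=\tau$ implies Theorem 2.5 of [D], with condition (1.2) deleted and $n^\varepsilon$ replaced by $C\log n$. The constants still depend on the bounds in Assumption 2.1, and no attempt is made to optimize them.

### 2.3 Inference of population linear spectral statistics

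**2.6 Definition** (Admissible curves). Let $\tilde\gamma:(0,1)\to\hat{\mathbb S}(\delta)$ be piecewise $C^1$. Call $\gamma=\hat\varphi\circ\tilde\gamma$ *admissible* if it has finite length, satisfies $|\gamma|>\tau$, and runs from a real point $b_\gamma$ to a real point $a_\gamma<b_\gamma$. Along $\gamma$ put $\hat s=\hat s(\gamma,\tilde\gamma)$. Close the curve by its mirror image, on which $\hat s$ is defined by conjugation. For $g$ holomorphic near the convex hull of the closed curve, set
$$\hat L_\gamma(g)=\frac{-1}{2\pi i}\oint g\,\hat s\,dz,$$
and let $\|g\|_\gamma$ be the maximum of $|g|$ on the closed curve.

This is the estimator of [D], but admissibility can now be checked from the sample eigenvalues alone.

**2.7 Corollary** (Error of the PLSS estimator). *On the event of Theorem 2.4, all admissible $\gamma$ and all such $g$ satisfy*
$$\Big|\hat L_\gamma(g)-\int_{a_\gamma}^{b_\gamma}g\,dH\Big|\le C\,\frac{t+\ell(\delta)}{d\,\delta}\,\|g\|_\gamma\operatorname{length}(\gamma).$$

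In particular, both $\gamma$ and $g$ may be chosen after seeing the data.

### 2.4 Inherent limitations

**2.8 Proposition** (Lower bounds).

*a) Fix $z\in\mathbb C^+$ and $p\in(2,4]$. There is a constant $c=c(z,p)>0$ with the following property. If $nd$ is large enough, then for every estimator $\tilde s$ there is a model with $\Sigma=\lambda I$, $\lambda\in[1,2]$, and i.i.d. symmetric entries of variance one and $p$-th absolute moment at most $2$, in which*
$$\mathbb P\big(|\tilde s-s_H(z)|\ge c\,(nd)^{2/p-1}\big)\ge\tfrac14 .$$

*b) Let $B=\operatorname{diag}(1,0,\dots,0)$. For Gaussian entries and $\delta=\mathcal O(n^{-1/2})$, one has $\liminf_n\mathbb P(e_n(\delta)=\infty)>0$. For each $p\ge4$ and large $n$, there are i.i.d. symmetric entries of variance one and $p$-th absolute moment at most $2^p+1$ such that $\mathbb P(e_n(\tau)=\infty)\ge c\,n^{1-p/2}$.*

For $d\asymp n$, part (a) shows that $1/n$ is the optimal rate under four moments and is unattainable under fewer. Part (b) shows that neither the exponent $1/2$ in Corollary 2.5 nor, for fixed $\delta$ and $t$, the power $n^{1-p/2}$ in (2.1) can be improved. Optimality is not claimed for the logarithmic factors or outside the proportional regime.

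## 3 Auxiliary lemmas

Define
$$a(z)=\frac1n\sum_j\frac{\lambda_j^2}{|\lambda_j-z|^2},\qquad \mathcal E(w)=|\hat\varphi(w)-\varphi(w)|+|\Phi(\hat\varphi(w))-w|.$$

**3.1 Lemma** (Deterministic bounds). *Suppose (B2) holds.*

*a) For $w\in\mathbb C^+$ and $z=\varphi(w)$, one has $a(z)<1$, $\operatorname{Im}z\ge\operatorname{Im}w$ and*
$$\frac{|w|}{1+\sqrt{c_n}}\le|z|\le2|w|+6\sigma^2 .$$

*b) Suppose $|\hat\varphi(w_*)-\varphi(w_*)|\le\frac12\operatorname{Im}\varphi(w_*)$ at some $w_*\in\mathbb C^+$. Then $\mathcal E(w_*)\le4|\hat\varphi(w_*)-\varphi(w_*)|$, and every $w\in\mathbb C^+$ satisfies*
$$\mathcal E(w)\le20\,\Gamma\operatorname{Im}\varphi(w_*),\qquad\text{where }\ \Gamma=\frac{|w-\overline{w_*}|^2}{\operatorname{Im}w\operatorname{Im}w_*}.$$

*Proof.* a) A direct calculation gives
$$\Phi(z)-\Phi(z')=(z-z')\Big(1-\frac1n\sum_j\frac{\lambda_j^2}{(\lambda_j-z)(\lambda_j-z')}\Big).\tag{3.1}$$
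With $z'=\bar z$ this reads $\operatorname{Im}w=(1-a(z))\operatorname{Im}z$, which proves the first two claims.

Cauchy–Schwarz applied to $z-w=\frac zn\sum_j\lambda_j/(\lambda_j-z)$ gives $|z-w|\le\sqrt{c_n}|z|$, and hence the lower bound. In the same sum, the terms with $\lambda_j\le|z|/2$ contribute at most $2\sigma^2$. There are at most $2n\sigma^2/|z|$ other terms, and by Cauchy–Schwarz they contribute at most $\sqrt{2\sigma^2|z|}\le\sigma^2+|z|/2$. This proves the upper bound.

b) For $z,z'\in\mathbb C^+$ and real $\lambda$, one has $|\lambda-z'|/|\lambda-z|\le1+|z-z'|/\operatorname{Im}z$. Thus (3.1) implies
$$|\Phi(z)-\Phi(z')|\le(1+a(z'))|z-z'|+a(z')\frac{|z-z'|^2}{\operatorname{Im}z}.\tag{3.2}$$
Taking $z=\hat\varphi(w_*)$ and $z'=\varphi(w_*)$ proves the first claim.

For holomorphic $\phi:\mathbb C^+\to\mathbb C^+$, the Schwarz–Pick lemma states that
$$|\phi(w)-\overline{\phi(w_*)}|^2\le\Gamma\operatorname{Im}\phi(w)\operatorname{Im}\phi(w_*).$$
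The modulus on the left dominates both $\operatorname{Im}\phi(w)$ and $|\phi(w)-\phi(w_*)|$, so
$$\max\Big\{|\phi(w)-\phi(w_*)|,\ \frac{|\phi(w)-\phi(w_*)|^2}{\operatorname{Im}\phi(w)}\Big\}\le\Gamma\operatorname{Im}\phi(w_*).$$
Apply this to $\hat\varphi$, to $\varphi$ and to the identity, and use (3.2) with $z=\hat\varphi(w)$ and $z'=\hat\varphi(w_*)$. The hypothesis gives $a(z')\le4$ and $\operatorname{Im}z'\le\frac32\operatorname{Im}\varphi(w_*)$. It follows that $\mathcal E(w)\le\mathcal E(w_*)+17\,\Gamma\operatorname{Im}\varphi(w_*)$. Since $\Gamma\ge4$, the second claim follows. ∎

The next two lemmas concern one deterministic point $w\in\mathbb A$, with $\eta=\operatorname{Im}w$. They are proved in Appendix A.

**3.2 Lemma** (Trace of the resolvent). *Under (B1) and (B2), there is a constant $C_0$ such that*
$$\mathbb P\Big(|\hat m(w)-m(w)|>\frac{4L}{n\eta}\Big)\le2e^{-L/4}\qquad\text{whenever }\ C_0\ell(\eta)\le L\le\frac{n\eta\operatorname{Im}\varphi(w)}{C_0}.$$

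**3.3 Lemma** (Resolvent along a population eigenvector). *Under (B1)–(B3), let $u$ be a deterministic unit vector with $\Sigma u=\lambda u$. For $L\ge C_0\ell(\eta)$,*
$$\mathbb P\Big(\big|(1+\lambda m(w))\,u^*(I-S/w)^{-1}u-1\big|\ge\tfrac1{50}\Big)\le Ce^{-L/4}+Cn\Big(\frac L{n\eta^2}\Big)^{p/2}.$$

## 4 Proof of Theorem 2.3

Let $\mathbb A'=\mathbb A(\tau/2,2\kappa)$, and let $C_0$ be the constant of Lemma 3.2 for $\mathbb A(\tau/2,3\kappa)$. Write $w=E+i\eta$ and $Z(w)=n\eta\,\mathcal E(w)$.

**i) *A bound at one point of arbitrary height.*** It is shown first that, for some constant $C_2$,
$$\mathbb P(Z(w)>C_2L)\le2e^{-L/4}\qquad\text{for } w\in\mathbb A' \text{ and } C_2\ell(\eta)\le L\le n/C_2.\tag{4.1}$$

Let $C_1\ge C_0$ be large and take $C_2\ge C_1$. Let $\eta_*$ be the smallest $y\ge\eta$ with $ny\operatorname{Im}\varphi(E+iy)\ge C_1L$, and put $w_*=E+i\eta_*$. Since $\operatorname{Im}\varphi(E+iy)\ge y$, one has $\eta_*\le\max\{\eta,1\}$. Thus Lemma 3.2 applies at $w_*$. With probability at least $1-2e^{-L/4}$,
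$$|\hat m(w_*)-m(w_*)|\le\frac{4L}{n\eta_*}\le\frac4{C_1}\operatorname{Im}\varphi(w_*).$$
As $|\varphi(w_*)|\le C$, for large $C_1$ this implies
$$|\hat\varphi(w_*)-\varphi(w_*)|\le\min\Big\{\frac{CL}{n\eta_*},\ \frac12\operatorname{Im}\varphi(w_*)\Big\}.\tag{4.2}$$

If $\eta_*=\eta$, the first claim of Lemma 3.1(b) gives (4.1). Otherwise $n\eta_*\operatorname{Im}\varphi(w_*)=C_1L$, and the second claim gives (4.1) because $\Gamma\le4\eta_*/\eta$.

**ii) *An exponential moment.*** The derivation of (4.2) also applies with $w_*=i$ and $L=n/C_1$. By Lemma 3.1(b), there is therefore an event $\Omega_0$ on which $Z\le C_3n$ throughout $\mathbb A'$, for some $C_3\ge1$. As $1\le t\le n/C$, it satisfies
$$\mathbb P(\Omega_0^c)\le2e^{-n/(4C_1)}\le e^{-t}/2.$$

For $C_2^2C_3\ell(\eta)\le s\le C_3n$, use (4.1) with $L=s/(C_2C_3)$ to obtain
$$\mathbb P(\Omega_0\cap\{Z(w)>s\})\le2e^{-s/(4C_2C_3)}.$$
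For $s>C_3n$ this probability is zero. With $\theta=1/(8C_2C_3)$, integration gives
$$\mathbb E\big[\mathbf 1_{\Omega_0}e^{\theta Z(w)}\big]\le e^{C_4\ell(\eta)}\qquad\text{for all }w\in\mathbb A'.$$

**iii) *Uniformity by subharmonicity.*** By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-t}$,
$$\Xi:=\int_{\mathbb A'}e^{\theta Z(w')-C_4\ell(\operatorname{Im}w')}\,d^2w'\le Ce^t .$$
Work on this event and fix any $w\in\mathbb A$. The disc of radius $\eta/2$ around $w$ lies in $\mathbb A'$. On it, the function $w'\mapsto\exp(\frac12\theta n\eta\,\mathcal E(w'))$ is subharmonic and at most $e^{\theta Z(w')}$. The mean value inequality gives
$$e^{\theta Z(w)/2}\le\frac4{\pi\eta^2}\,e^{C_4\ell(\eta/2)}\,\Xi .$$
Taking logarithms yields
$$\mathcal E(w)\le C\,\frac{t+\ell(\eta)}{n\eta}\qquad\text{for all }w\in\mathbb A.\tag{4.3}$$
Together with (1.1), this proves (a).

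**iv) *Application of Rouché's theorem.*** If the constant in the definition of $r$ is large, then (4.3) implies
$$|\Phi(\hat\varphi(w))-w|<r/2\qquad\text{for all }w\in\mathbb A\text{ with }\operatorname{Im}w\ge r/2.\tag{4.4}$$
Any such $w$ has $\operatorname{Im}\Phi(\hat\varphi(w))>0$, which proves (c).

For (b), put $w_0=\Phi(z)$. The closed disc of radius $\frac12\operatorname{Im}w_0$ around $w_0$ lies in the region covered by (4.4). By Rouché's theorem, $\Phi\circ\hat\varphi-w_0$ has exactly one zero in its interior. By Lemma 1.1, the equation $\Phi(\hat\varphi(w))=w_0$ is equivalent to $\hat\varphi(w)=z$ for $w\in\mathbb C^+$. Finally, (4.4) places every root $w\in\mathbb A$ with $\operatorname{Im}w>\frac12\operatorname{Im}w_0$ inside this disc. ∎

## 5 Proof of Theorem 2.4

By (1.1), it suffices to bound the real rational function
$$f(w)=\Phi(\hat\varphi(w))-w=-\frac1{\hat m(w)}+\frac1n\sum_j\frac{\lambda_j}{1+\lambda_j\hat m(w)}-w .$$
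The main step is to show that $f$ has no pole well inside a gap of the sample spectrum. The bound (4.3) then extends across the real axis.

**i) *Construction of the event.*** Let $M\ge200$ be a constant, to be fixed in step (iii), and put $y=\delta/(8M)$. One may assume $n\delta^2\ge C'(t+\ell(\delta))$ for any given constant $C'$, since otherwise (2.1) is negative for large $C$.

Require first that (4.3) hold on $\mathbb A'=\mathbb A(\tau/2,2\kappa)$, with $t+1$ in place of $t$. For large $C'$, this gives $|\hat\varphi-\varphi|\le y/3\le\frac13\operatorname{Im}\varphi$ at points of height at least $y$. Hence
$$|\hat m(w')-m(w')|\le\tfrac12\operatorname{Im}m(w')\qquad\text{for }w'\in\mathbb A'\text{ with }\operatorname{Im}w'\ge y.\tag{5.1}$$

Next consider every $E_0\in y\mathbb Z$ for which $w_1=E_0+iy$ and $w_2=E_0+iMy$ lie in $\mathbb A'$. Choose a positive eigenvalue $\lambda$ of $\Sigma$ that minimizes $|m(w_1)+1/\lambda|$, and a corresponding unit eigenvector $u$. (If $\Sigma=0$, then $f=0$ and there is nothing to prove.) These choices are deterministic. Put
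$$G(w')=u^*S(S-w')^{-1}u=1-u^*(I-S/w')^{-1}u,\qquad G_0(w')=1-\frac1{1+\lambda m(w')}.$$
Require, for each such $E_0$, that
$$|G(w_j)-G_0(w_j)|\le\frac1{50\,\lambda\operatorname{Im}m(w_j)},\qquad j=1,2.\tag{5.2}$$

There are at most $C/\delta$ grid points, and $|1+\lambda m|\ge\lambda\operatorname{Im}m$. Lemma 3.3, with $L$ a large multiple of $t+\ell(\delta)$, shows that all these requirements hold with the probability stated in (2.1). The rest of the proof is deterministic.

**ii) *Stieltjes transforms in a gap.*** Let $w\in\hat{\mathbb S}(\delta)$. If $\operatorname{Im}w\ge y/2$, then (2.2) follows from (4.3). Assume therefore that $\operatorname{Im}w<y/2$, put $E=\operatorname{Re}w$, and take any $E'\in[E-y,E+y]$.

The point $E'$ has distance at least $\delta/2$ from $\Lambda=\operatorname{spec}S\cup\{0\}$. Choose $E_0\in y\mathbb Z$ with $|E_0-E'|\le y$. The corresponding points $w_1,w_2$ lie in $\mathbb A'$ and within $\delta/4$ of $E'$. Thus $|s-w_j|/|s-E'|\in[\frac12,\frac32]$ for all $s\in\Lambda$. Consequently, the Stieltjes transform $F$ of any finite positive measure on $\Lambda$ satisfies
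$$|F(w_1)-F(E')|\le3\operatorname{Im}F(w_1),\qquad \operatorname{Im}F(w_2)\ge\frac M9\operatorname{Im}F(w_1).\tag{5.3}$$
Apply this to $F=\hat m$ and use (5.1) to obtain
$$|m(w_1)-\hat m(E')|\le5\operatorname{Im}m(w_1),\qquad \operatorname{Im}m(w_2)\ge\frac M{27}\operatorname{Im}m(w_1).\tag{5.4}$$

**iii) *Absence of poles.*** By Lemma 3.1(a) and $c_n\le\bar c$, one has $c\le|m|\le C$ on $\mathbb A'$, with constants independent of $M$. Thus (5.4) gives $|\hat m(E')|\ge c-135\,C/M$. Fix $M$ so large that this is positive.

Suppose now that $1+\lambda_j\hat m(E')=0$ for some $j$. By (5.4), the minimizing eigenvalue $\lambda$ of step (i) satisfies $|m(w_1)+1/\lambda|\le5\operatorname{Im}m(w_1)$. Since
$$\operatorname{Im}G_0=\frac{\operatorname{Im}m}{\lambda\,|m+1/\lambda|^2},$$
the bounds (5.2) and (5.4) give
$$\operatorname{Im}G(w_1)\ge\frac1{50\,\lambda\operatorname{Im}m(w_1)},\qquad \operatorname{Im}G(w_2)\le\frac2{\lambda\operatorname{Im}m(w_2)}\le\frac{2700}M\operatorname{Im}G(w_1).$$
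But $G$ is the Stieltjes transform of a positive measure on $\Lambda$. Thus (5.3) forces $M^2\le24300$, which contradicts $M\ge200$.

Hence $f$ has no pole in $[E-y,E+y]$. It has no non-real pole either, because $\operatorname{Im}\hat m\ne0$ off the real axis.

**iv) *The maximum principle.*** Let $w'$ be a non-real point with $|w'-E|=y$, and put $\eta'=|\operatorname{Im}w'|$. By (4.3), conjugation symmetry and the inequality $t+\ell(\eta')\le(t+\ell(y))\,y/\eta'$,
$$|f(w')|\le C\,\frac{(t+\ell(y))\,y}{n\eta'^2}.$$
The polynomial $\pi_0(w')=((w'-E)^2-y^2)^2$ has modulus $4y^2\eta'^2$ on this circle. Therefore $|\pi_0f|\le C(t+\ell(y))y^3/n$ on the circle and, by step (iii), inside it. Since $|\pi_0(w)|\ge y^4$,
$$|f(w)|\le C\,\frac{t+\ell(\delta)}{n\delta}.$$
By (1.1), this is (2.2). ∎

## Appendix A: Resolvent estimates

Put $b=B/\sqrt n$, $S_k=\sum_{i\le k}bx_ix_i^*b^*$ and $k_0=\lfloor n/2\rfloor$.

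**A.1 Lemma** (Lower bound for half of the sample). *Under (B1) and (B2), for $n\ge2$ and a sufficiently large constant $C$, the event $\mathcal G=\{\Sigma\preceq C(S_{k_0}+I)\}$ has probability at least $1-e^{-cn}$.*

*Proof.* Let $\theta=1/(12(K+1))$, $r_0=\theta/(16\sigma)$ and $\phi(s)=\min\{|s|,1\}$. Put
$$\mathcal V=\{u\in\mathbb C^d:u^*\Sigma u=1,\ \|u\|\le r_0\}.$$
For $u\in\mathcal V$, (B1) gives $\mathbb E|u^*Y_k|^2=1$ and $\mathbb E|u^*Y_k|^4\le K+1$. The Paley–Zygmund inequality then gives $\mathbb E\phi(u^*Y_k)\ge3\theta$.

Let $D_0$ be the supremum over $\mathcal V$ of the absolute deviation of $k_0^{-1}\sum_{k\le k_0}\phi(\operatorname{Re}u^*Y_k)$ from its mean. Symmetrization and the contraction principle give
$$\mathbb ED_0\le4r_0\sqrt{\operatorname{tr}\Sigma/k_0}\le\theta/2.$$
By the bounded differences inequality, $D_0\le\theta$ with probability at least $1-e^{-k_0\theta^2/2}$.

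On this event, use the bound for both $u$ and $iu$, together with $\phi(s)\le\phi(\operatorname{Re}s)+\phi(\operatorname{Im}s)\le\sqrt2|s|$. This gives $\sqrt2\,k_0^{-1}\sum_{k\le k_0}|u^*Y_k|\ge\theta$, so that $u^*S_{k_0}u\ge\theta^2/8$ on $\mathcal V$. Every other $u$ with $u^*\Sigma u=1$ has $\|u\|>r_0$. Hence $\Sigma\preceq8\theta^{-2}S_{k_0}+r_0^{-2}I$. ∎

### A.2 Proof of Lemma 3.2

**i) *The interpolation.*** Let $v=\sqrt w$ lie in the first quadrant. Write $m=m(w)$ and $z=\varphi(w)$, and put
$$h=\operatorname{Im}v,\qquad \xi=z/v,\qquad \rho=\operatorname{Im}\xi,\qquad \beta=\rho/|\xi|^2 .$$
Here $\beta=\operatorname{Im}(vm)>0$, because $\underline\nu$ is supported on $[0,\infty)$. Define
$$T_{k,j}=\Big(vI-\frac{S_k}v-\frac j\xi\,bb^*\Big)^{-1},\qquad T_k=T_{k,n-k}.$$
These inverses exist, since $\operatorname{Im}T_{k,j}^{-1}=hI+\frac h{|w|}S_k+j\beta\,bb^*$ is positive definite.

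The endpoints are $vT_0=(I+m\Sigma)^{-1}$ and $vT_n=(I-S/w)^{-1}$. The equation $\Phi(z)=w$ and the definition of $\hat m$ give
$$v-\operatorname{tr}(b^*T_0b)=\xi,\qquad \operatorname{tr}(T_n-T_0)=-nv\,(\hat m(w)-m).\tag{A.1}$$
The first identity implies $\rho\ge h$. Moreover $\eta\le2|v|h$, $|\xi|\le C$ and $\operatorname{Im}z\le|v|\rho+h|\xi|\le C\rho$.

With a small constant $c_0$, chosen in step (iii), put
$$q_k=(n-k)\beta+c_0nh,\qquad \psi_k=\beta/q_k .$$
For any prescribed $C_*\ge16$, a large $C_0$ ensures $L>2$ and $q_n\rho\ge C_*L$. In particular $\beta\le1/\rho\le q_n$. Comparison with integrals, together with $n\beta/q_n\le1/(c_0h^2)$, gives
$$\sum_{k=1}^n\psi_k\le C\ell(\eta),\qquad \sum_{k=1}^n\frac{\psi_k}{q_k}\le\frac2{q_n}.\tag{A.2}$$

**ii) *The stopped process.*** Write $\langle s\rangle=\sqrt{1+|s|^2}$ and define
$$W_k=\tfrac h2\operatorname{tr}(T_k-T_0),\qquad X_k=\operatorname{tr}\big(bb^*(T_k-T_0)\big),\qquad V_k=\langle W_k\rangle+\langle q_kX_k\rangle.$$
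Let $N$ be the first $k$ at which $V_k\ge L$, or $k=k_0$ and $\mathcal G$ fails, or $k=n$.

Steps (iii)–(v) concern a fixed $k\ge1$ on the event $\{N\ge k\}$. Let $\mathbb E'$ denote expectation given $x_1,\dots,x_{k-1}$. Abbreviate $x=x_k$, $q=q_k$ and $\psi=\psi_k$, and put
$$T=T_{k-1,n-k},\quad A=-b^*Tb,\quad J=\operatorname{Im}A,\quad \zeta=v+x^*Ax,\quad \omega=\mathbb E'\zeta=v+\operatorname{tr}A .$$
The Woodbury identity gives
$$T_k=T+\frac{Tbxx^*b^*T}\zeta,\qquad T_{k-1}=T+Tb(\xi+A)^{-1}b^*T.\tag{A.3}$$

Put $F_1=\frac h2I$, $F_2=q\,bb^*$ and $Q_i=b^*TF_iTb$. Then $W_k=W_{k-1}+D_1$ and $qX_k=qX_{k-1}+D_2$, where
$$D_i=U_i-\operatorname{tr}\big(Q_i(\xi+A)^{-1}\big),\qquad U_i=\frac{x^*Q_ix}\zeta .$$

**iii) *Ward inequalities.*** Let $P=\operatorname{Im}T^{-1}$. For small $c_0$,
$$F_1+F_2\preceq(1+h/\rho)P\preceq2P.\tag{A.4}$$
Indeed, for $k\le k_0$ it suffices that $c_0nh\le(n-k)\beta h/\rho$, which holds if $c_0\le1/(2|\xi|^2)$. For $k>k_0$ the event $\mathcal G$ holds, so $c_0nh\,bb^*=c_0h\Sigma\preceq\frac h2I+\frac h{|w|}S_{k-1}$.

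Since $-\operatorname{Im}T=T^*PT=TPT^*$, the matrices $b^*T^*(F_1+F_2)Tb$ and $b^*T(F_1+F_2)T^*b$ are both at most $(1+h/\rho)J$. In particular $qA^*A\preceq2J$. As $\|J\|\le\|A\|$, it follows that
$$\|A\|\le2/q,\qquad \|A\|_F^2\le2\operatorname{tr}J/q.\tag{A.5}$$
Cauchy–Schwarz applied to $Q_i=(b^*TF_i^{1/2})(F_i^{1/2}Tb)$ gives
$$|x^*Q_ix|\le2x^*Jx,\qquad \|Q_i\|_F^2\le8\operatorname{tr}J/q,\qquad |\operatorname{tr}Q_1|+|\operatorname{tr}Q_2|\le(1+h/\rho)\operatorname{tr}J.\tag{A.6}$$
Because $\operatorname{Im}\zeta=h+x^*Jx$, one has $|U_i|\le2$ for every value of $x$. This is why a variance assumption suffices for exponential tails.

**iv) *Control of the denominator.*** Let $\Delta=|\omega-\xi|$, so that $\operatorname{tr}J\le\rho-h+\Delta$. By (A.1) and (A.3),
$$\omega-\xi=-X_{k-1}+\operatorname{tr}\big(A^2(\xi+A)^{-1}\big).$$
Since $\|(\xi+A)^{-1}\|\le1/\rho$, the bound (A.5) gives $\Delta\le|X_{k-1}|+2(\rho+\Delta)/(q\rho)$. Also $|X_{k-1}|\le L/q\le\rho/16$ and $q\rho\ge16$. Therefore
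$$\Delta\le\rho/2,\qquad \Delta\le|X_{k-1}|+3/q\le(L+3)/q.\tag{A.7}$$
Combining this with (A.5) and (A.6) yields
$$|\omega|\ge|\xi|/2,\qquad \|(\xi+A)^{-1}\|\le2/|\xi|,\qquad \|A\|_F^2+\|Q_i\|_F^2\le C\psi|\xi|^2.\tag{A.8}$$

**v) *Variance and drift of one step.*** Put $r_i=\operatorname{tr}Q_i/\omega$. The identity
$$\omega(U_i-r_i)=(x^*Q_ix-\operatorname{tr}Q_i)-U_i(\zeta-\omega),$$
together with (B1), $|U_i|\le2$ and (A.8), gives $\mathbb E'|U_i-r_i|^2\le C\psi$. Taking expectations in the same identity gives
$$|\mathbb E'U_i-r_i|=\frac{|\mathbb E'[(U_i-r_i)(\zeta-\omega)]|}{|\omega|}\le C\psi.$$
Moreover,
$$\Big|\operatorname{tr}\big(Q_i(\xi+A)^{-1}\big)-\frac{\operatorname{tr}Q_i}\xi\Big|\le\frac{2\|Q_i\|_F\|A\|_F}{|\xi|^2}\le C\psi.$$

Now use the last bound in (A.6), together with $(1+h/\rho)\operatorname{tr}J\le\rho+2\Delta$ and $|\xi|/|\omega|\le1+2\Delta/\rho$. By (A.7),
$$|\mathbb E'D_1|+|\mathbb E'D_2|\le\beta\Delta\Big(1+\frac{2\Delta}\rho\Big)^2+C\psi\le\beta|X_{k-1}|+C\psi\Big(1+\frac{L^2}{q\rho}\Big).$$

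The term $\beta|X_{k-1}|$ is cancelled by the decrease of the weight. Indeed, $q=q_{k-1}-\beta$, and convexity of $\langle\cdot\rangle$ gives
$$\langle qX_{k-1}\rangle\le\langle q_{k-1}X_{k-1}\rangle-\beta|X_{k-1}|+\psi.$$
For any fixed $s$ and random $D$, Jensen's inequality gives $\mathbb E\langle s+D\rangle\le\langle s\rangle+|\mathbb ED|+\frac12\operatorname{Var}D$. Hence
$$\mathbb E'V_k\le V_{k-1}+C\psi\Big(1+\frac{L^2}{q\rho}\Big).$$

The variable $V_k$ is $1$-Lipschitz in each of $U_1$ and $U_2$. It therefore deviates from its conditional mean by at most $8$, and its conditional variance is at most $C\psi$. Consequently,
$$\mathbb E'e^{V_k}\le\exp\Big(V_{k-1}+C\psi\Big(1+\frac{L^2}{q\rho}\Big)\Big).\tag{A.9}$$

**vi) *Conclusion.*** Iterate (A.9) up to time $N$, starting from $V_0=2$. By (A.2),
$$\mathbb P(V_N\ge L)\le\exp\big(-L+C\ell(\eta)+CL/C_*\big)\le e^{-L/4},$$
provided that first $C_*$ and then $C_0$ are chosen large. Since $L\le Cn/C_0$, Lemma A.1 gives $\mathbb P(\mathcal G^c)\le e^{-L/4}$. Outside these two events, $N=n$ and $|W_n|<L$. The claim follows from (A.1) and $\eta\le2|v|h$. ∎

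### A.3 Proof of Lemma 3.3

The notation of the preceding proof is kept. By (B3) and Lemma 3.1(a), now $c\le|\xi|\le C$.

**i) *Preliminaries.*** Put $R=\epsilon n\eta^2/L$ for a small constant $\epsilon>0$. One may assume $nR^{-p/2}\le1$, since otherwise the claim is trivial. Then $R\ge1$, and the hypothesis of Lemma 3.2 holds if $\epsilon\le1/C_0$. With constants independent of $\epsilon$, and using (A.2),
$$\frac1{q_n\rho}\le\frac R{q_nh}\le\frac{C\epsilon}L,\qquad \sum_k\frac1{q_k^2}=\frac{|\xi|^2}\rho\sum_k\frac{\psi_k}{q_k}\le\frac{C\epsilon}L,\qquad \sum_k\psi_k\le CL.\tag{A.10}$$

Let $\alpha=u^*T_0u$ and $Z_k=u^*T_ku/\alpha-1$. The quantity to be bounded is $|Z_n|$. Let $N'$ be the minimum of $N$ and the first $k$ with $|Z_k|\ge1/50$.

**ii) *One step.*** On $\{N'\ge k\}$ put $e_1=b^*Tu$ and $e_2=b^*T^*u$. By (A.4), $\|e_i\|^2\le2|u^*Tu|/q$. The second identity in (A.3) then gives
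$$|u^*Tu|\le\tfrac{51}{50}|\alpha|+\tfrac18|u^*Tu|,$$
so $|u^*Tu|\le2|\alpha|$. Thus $Q=e_1e_2^*/\alpha$ has rank at most one and norm at most $4/q$. By (A.3),
$$Z_k-Z_{k-1}=\frac{x^*Qx}\zeta-\operatorname{tr}\big(Q(\xi+A)^{-1}\big).$$
By (B3), the variable $\chi_k=q|x^*Qx|$ satisfies $\mathbb E'\chi_k^{p/2}\le C$, and hence $\mathbb E'\chi_k^2\le C$.

**iii) *Truncation.*** Let $\tilde U_k=\mathbf 1\{\chi_k\le R\}\,x^*Qx/\zeta$. Since $|\zeta|\ge h$, one has $|\tilde U_k|\le C\epsilon/L$. By (B1) and (A.8), the event $\mathcal B=\{|\zeta-\omega|>|\omega|/2\}$ has conditional probability at most $C\psi$. Outside $\mathcal B$ one has $|\zeta|\ge c$, so
$$\mathbb E'|\tilde U_k|^2\le\frac C{q^2}+\frac{C\psi\epsilon^2}{L^2}.$$

Split the expectation over $\mathcal B$, over $\{\chi_k>R\}$ and over the complement of their union. Cauchy–Schwarz and Markov's inequality give
$$\Big|\mathbb E'\tilde U_k-\frac{\operatorname{tr}Q}\omega\Big|\le\frac{C\psi\epsilon}L+\frac Cq\big(\sqrt\psi+R^{1-p/2}\big).$$
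By (A.5), (A.7) and (A.8),
$$\Big|\frac{\operatorname{tr}Q}\omega-\operatorname{tr}\big(Q(\xi+A)^{-1}\big)\Big|\le\frac Cq(\Delta+\|A\|)\le\frac{CL}{q^2}.$$
By (A.10), Cauchy–Schwarz and $nR^{-p/2}\le1$, the last two bounds sum over $k$ to at most $C\sqrt\epsilon$. For small $\epsilon$, this is at most $1/100$.

**iv) *Freedman's inequality.*** A real martingale that starts at zero, has increments bounded by $a_0$ and has total conditional variance at most $s_0$, reaches modulus $\theta$ with probability at most $2\exp(-\theta^2/(2s_0+2a_0\theta))$ (Freedman, 1975). Apply this to the real and imaginary parts of
$$\sum_{k\le N'}(\tilde U_k-\mathbb E'\tilde U_k),$$
for which $a_0,s_0\le C\epsilon/L$. For small $\epsilon$, this sum has modulus less than $1/100$ with probability at least $1-4e^{-L}$.

The probability that $\chi_k>R$ for some $k\le N'$ is at most $CnR^{-p/2}$. Outside these exceptional events $|Z_{N'}|<1/50$, and therefore $N'=N$. Finally, $N=n$ with probability at least $1-2e^{-L/4}$. ∎

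## Appendix B: Proofs of the corollaries and lower bounds

### B.1 Proof of Corollary 2.5

For (a), apply Theorem 2.4 with $\delta=\tau$ and $p=4$, which is allowed by Remark 2.2. For (b), take $t=1+D\log n$. The last term in (2.1) is then at most $Cn^{3/2}(n^{-2\varepsilon}\log n)^{p/2}$ for $n\ge2$. This is $\mathcal O(n^{-D})$ when $p$ is large. ∎

### B.2 Proof of Corollary 2.7

The estimator $\hat s$ is bounded along $\gamma$, and by (2.2) so is $s_H$. Thus $a_\gamma$ and $b_\gamma$ are not eigenvalues of $\Sigma$. The closed curve has winding number one around the points of $(a_\gamma,b_\gamma)$, and zero around real points outside $[a_\gamma,b_\gamma]$. Cauchy's formula gives
$$\int_{a_\gamma}^{b_\gamma}g\,dH=\frac{-1}{2\pi i}\oint g\,s_H\,dz.$$
Integrating (2.2) along the curve proves the claim. ∎

### B.3 Proof of Proposition 2.8

**a)** Put $\epsilon=1/(2nd)$ and $\lambda=(1-\epsilon)/(1-\epsilon^{1-2/p})$, so that $\lambda-1\sim\epsilon^{1-2/p}$. Two models are compared. The first has $B=I$ and Rademacher entries. The second has $B=\sqrt\lambda\,I$ and symmetric entries of modulus $\epsilon^{-1/p}$ with probability $\epsilon$, and of modulus $\lambda^{-1/2}$ otherwise. Both entry distributions have variance one and $p$-th absolute moment at most $2$.

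The two data matrices can be coupled to agree with probability at least $1-nd\epsilon=1/2$. The two values of $s_H(z)$ differ by
$$\frac{\lambda-1}{|1-z|\,|\lambda-z|}.$$
When the data agree, any estimator errs by at least half of this amount in one of the models. Hence one model has this error with probability at least $1/4$.

**b)** The only possibly nonzero sample eigenvalue is $\hat\lambda=\frac1n\sum_k|x_{k,1}|^2$. Suppose $0<\hat\lambda\le5$ and $|\hat\lambda-1|>\delta$. The equation $\hat\varphi(E)=1$ becomes
$$(E-1)(E-\hat\lambda)=\hat\lambda/n.$$
It has a real solution with $|E-1|\le\sqrt{5/n}$ and $|E-\hat\lambda|\ge|1-\hat\lambda|>\delta$. For large $n$ and small $\eta$, the point $w=E+i\eta$ therefore lies in $\hat{\mathbb S}(\delta)$. As $\eta\downarrow0$, the estimator stays bounded, while $z=\hat\varphi(w)$ tends to the pole of $s_H$ at $1$. Thus $e_n(\delta)=\infty$.

For Gaussian entries and $\delta=\mathcal O(n^{-1/2})$, the central limit theorem bounds the probability of this event away from zero.

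For the second claim, take symmetric entries of modulus $2\sqrt n$ with probability $n^{-p/2}$. Otherwise let them have the constant modulus, at most one, that makes the variance equal to one. With probability at least $c\,n^{1-p/2}$, the first row contains exactly one large entry. In that case $\hat\lambda\in[4,5]$. ∎

## References

Bai, Z. D. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* 27.

Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52.

Chhaibi, R., Gamboa, F., Kammoun, S. and Velasco, M. (2023). Estimation of large covariance matrices via free deconvolution: computational and statistical aspects. arXiv:2305.05646.

[D] Deitmar, B. (2025). Estimation of population linear spectral statistics by Marchenko–Pastur inversion. arXiv:2504.03390.

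Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* 36.

Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* 2015(23).

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

Ledoit, O. and Wolf, M. (2015). Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. *J. Multivariate Anal.* 139.

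Louart, C. (2021, revised 2026). Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.

Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* 54.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55.

Stark, T. and Dörnemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.

Tarrago, P. (2020). Spectral deconvolution of unitarily invariant matrix models. arXiv:2006.09356.

von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24.
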